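\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\covLPsolve}{\texttt{covLP-solve}}
\title{Nearly Tight Time--Approximation Trade-offs\\
for the Configuration LP of Vector Bin-Packing under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma showed that an $\alpha$-approximation algorithm for a knapsack problem yields an
$\alpha(1+\eps)$-approximation algorithm for the configuration LP of the corresponding
bin-packing problem, even for large $\alpha$.
We show that for vector bin-packing this method is nearly optimal among all algorithms,
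at every ratio $\alpha>1$, assuming the Exponential Time Hypothesis (ETH).
In $d\ge2$ dimensions, the best exponent in the running time of an $\alpha$-approximation
algorithm for the configuration LP is $1+d/(\alpha-1)$, up to a factor polylogarithmic in
$d\alpha/(\alpha-1)$. If the sizes of the $n$ items have a common denominator of at most
$\lg^2n$ bits, the best exponent is $1+d/(\alpha(\alpha-1))$, up to the same factor.
Even for $d=2$, the LP has no efficient PTAS under ETH.
For $\alpha\ge2\ln d+4$, the same two exponents govern vector bin-packing itself.
\end{abstract}

\section{Introduction}

Many approximation algorithms for bin-packing begin by solving the \emph{configuration LP}.
This LP has exponentially many variables, so it is usually solved by repeatedly calling
a knapsack algorithm. Sharma's algorithm \covLPsolve{} \cite{sharma} does this with
polynomial overhead, and it essentially inherits the approximation ratio of the knapsack
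algorithm, however poor that ratio is. We ask whether some other algorithm could obtain a
much better ratio in the same time, or the same ratio in much less time.

Hardness of knapsack does not answer this question. A hard knapsack instance may hide
one good configuration among many items, and one configuration barely affects the LP.
The LP can also be more accessible than knapsack: for 2-dimensional geometric packing,
an approximation scheme for the LP was found without one for the general knapsack
problem \cite{bcjps}.

We answer the question, up to polylogarithmic factors in the exponent and assuming ETH,
for vector bin-packing, one of the variants discussed in \cite{sharma}.

\begin{definition}
An instance $I$ of $d$-dimensional vector bin-packing (VBP) is a list of $n$ rational vectors
$v_1,\ldots,v_n\in[0,1]^d$, called items. A set of items \emph{fits} in a bin, and is called a
\emph{configuration}, iff its sum is at most 1 in every coordinate.
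$\OPT(I)$ is the least number of configurations that cover all items.
$\lin(I)$ is the optimal value of the configuration LP,
\[ \min_{x\ge0}\ \sum_S x_S \quad\textrm{subject to}\quad
\sum_{S\ni i}x_S\ge1 \textrm{ for every item } i, \]
where $S$ ranges over configurations. In vector knapsack (VKS), the items also have
non-negative profits, and we seek a configuration of maximum profit.
\end{definition}

Merging identical items into one row, as in \cite{sharma}, does not change $\lin(I)$.

For fixed $d$, the configuration LP has a PTAS, so the quantity of interest is the exponent
of the running time as a function of $d$ and the ratio $\alpha$.
For large $\alpha$, this exponent also depends on how many bits the sizes have.
With or without a bound on the number of bits, \covLPsolve{} with a suitable knapsack algorithm
nearly attains the best exponent.

\subsection{Formal Statement of Our Results}

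\paragraph{Preliminaries:}
\begin{itemize}
\item Approximation ratios are at least 1, also for maximization problems, and $\lg$ means $\log_2$.
\item $|I|$ is the encoding length of $I$, and $W\ge2$ is a common denominator of all sizes.
We call $I$ \emph{low-precision} iff $\lg W\le\lg^2n$.
\item $d$ and $\alpha$ are fixed. Multiplicative constants in running times may depend on them,
but constants hidden in exponents are absolute.
\item $\Lambda:=\lg(4d\alpha/(\alpha-1))$, and $\widetilde\Theta$ hides a factor of $\Lambda^{O(1)}$.
\item A 3-CNF formula has \emph{size} $N$ iff it has at most $N$ variables and at most $N$ clauses.
By the sparsification lemma \cite{ipz}, ETH gives a constant $\xi>0$ such that
no deterministic algorithm decides satisfiability of such formulas in time $O(2^{\xi N})$.
\end{itemize}

\begin{definition}[Estimator]
An $\alpha$-estimator is a deterministic algorithm that outputs a number $z$ with
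$\lin(I)\le z\le(\alpha+o(1))\OPT(I)$, where $o(1)$ tends to 0 as $\OPT(I)\to\infty$.
\end{definition}

Since $\lin(I)\le\OPT(I)$, an asymptotic $\alpha$-approximation algorithm for either
the configuration LP or VBP gives an $\alpha$-estimator.
Our main result is the following lower bound, proved in Section~\ref{sec:lower}.

\newcommand{\thmLower}{Assume ETH. There is an absolute constant $C$ such that the following holds
for all $d\ge2$, $\alpha>1$ and $\theta\ge1$. Suppose an $\alpha$-estimator for
$d$-dimensional instances runs in time $O(|I|^\theta)$. Then
\begin{itemize}
\item[(a)] $\displaystyle\theta\ge\frac{d}{(\alpha-1)\Lambda^C}$.
\end{itemize}
If the estimator is only required to work on low-precision instances, we still have
\begin{itemize}
\item[(b)] $\displaystyle\theta\ge\frac{d}{\alpha(\alpha-1)\Lambda^C}$, and
\item[(c)] $\displaystyle\theta\ge\frac{1}{C(\alpha-1)}$.
\end{itemize}}
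\begin{theorem}\label{thm:lower}
\thmLower
\end{theorem}

Thus a $(1+\eps)$-approximation of the LP needs time $n^{\widetilde\Omega(d/\eps)}$,
and for $d=2$ it cannot be computed in time $f(\eps)|I|^{o(1/\eps)}$ for any function $f$.
The next theorem gives nearly matching algorithms. Part (a) combines known results.
Part (b) uses a knapsack algorithm that we give in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $\alpha>1$, an $\alpha$-approximate solution to the configuration LP
can be computed
\begin{itemize}
\item[(a)] in time $n^{O(d/(\alpha-1))}|I|^{O(1)}$, and
\item[(b)] if $\alpha\ge2$, in time $\left(n^{O(d/\alpha^2)}+(2\lg W)^{O(d^2)}\right)|I|^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:tight}
Assume ETH, and let $d\ge2$ and $\alpha>1$. The best exponent $\theta\ge1$ for
$\alpha$-approximating the configuration LP in time $O(|I|^\theta)$ is
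\[ \widetilde\Theta\left(1+\frac{d}{\alpha-1}\right)\textrm{ in general, and }\
\widetilde\Theta\left(1+\frac{d}{\alpha(\alpha-1)}\right)\textrm{ on low-precision instances.} \]
If $\alpha\ge2\ln d+4$, the same holds for asymptotic $\alpha$-approximation of VBP.
\end{corollary}

In particular, the $O(\log d)$-approximation algorithms for VBP \cite{ck,rna}
cannot be made to run in time $f(d)|I|^{d^{0.99}}$ under ETH, even by avoiding the LP.

\subsection{The Tiling Problem}

We obtain Theorem~\ref{thm:lower} by proving hardness of the following promise problem.

\begin{definition}[Tiling problem]
In the $(k,s)$-tiling problem, we are given a VBP instance in which every configuration has
at most $k$ items. We must distinguish between two cases:
\begin{itemize}
\item yes: the items can be partitioned into configurations of exactly $k$ items each.
\item no: every configuration has at most $s$ items.
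\end{itemize}
\end{definition}

If $k/s>\alpha$, an $\alpha$-estimator solves this problem on large instances.
So does an $\alpha$-approximation algorithm for VKS with unit profits,
and hence the bounds of Theorem~\ref{thm:lower} hold for VKS too.

The difficulty lies in the yes case. In the usual reductions, items are partial assignments
to a formula, and only those that agree with a satisfying assignment belong to a large
configuration. We need \emph{every} item to belong to one. We therefore let items describe
secret shares of a partial assignment. Each item is then compatible with every satisfying
assignment, and resharing one satisfying assignment in many ways uses up all the items.
This applies the zero-knowledge idea of Feige and Kilian \cite{fk}.
Our task is to carry it out in a fixed number of dimensions, with almost no loss in the exponent.

\subsection{Organization of This Paper}

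Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and deduces Corollary~\ref{cor:tight}.
Section~\ref{sec:prior} discusses earlier results and the sources of our techniques.
Section~\ref{sec:quad} turns a formula into a system of quadratic tests, and the tests into items.
Section~\ref{sec:lower} gives sizes to the items and proves Theorem~\ref{thm:lower}.
Section~\ref{sec:future} lists open questions.

\section{Algorithms for Vector Packing}\label{sec:upper}

We use Sharma's result in the following form.%
\footnote{The subroutine \texttt{improve-cover} of \cite{sharma} tests a condition involving
the exact maximum $C(y)$. With an $\eta$-weak oracle returning $\widetilde x$, one can use
the upper bound $y^TA\widetilde x/\eta$ in its place, and the analysis is unchanged.
The statement also follows from Jansen's work \cite{jansen03,jansen06};
the first of these papers uses the ellipsoid method and needs no real arithmetic.}

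\begin{theorem}[\cite{sharma}]\label{thm:sharma}
Given a $\beta$-approximation algorithm for VKS, a $\beta(1+\eps)$-approximate solution to the
configuration LP can be computed with a number of calls to it, and additional time,
polynomial in $n$, $\beta$ and $1/\eps$.
\end{theorem}

\subsection{Two Knapsack Algorithms}

The first algorithm is that of Frieze and Clarke \cite{fc}. We need its running time
in terms of the number of distinct vectors.

\begin{lemma}\label{lem:fc}
If there are $m$ distinct vectors, then for every integer $h\ge1$, VKS can be
$(1+d/h)$-approximated in time $(m+1)^h|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Sort the items by non-increasing profit. Some optimal solution takes an initial segment of
the copies of each vector. Its first $h$ items (or all its items, if it has fewer) are
determined by their vectors, so we can find them among $(m+1)^h$ guesses.
For each guess that fits, solve the LP relaxation for the remaining capacity and the items that
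come after all guessed items. An optimal vertex has at most $d$ fractional items, and we drop these.
For the correct guess, either the guess is already optimal, or each dropped item has at most $1/h$
of the total profit of the guessed items.
\end{proof}

\begin{lemma}\label{lem:ks}
For every integer $\tau\ge1$, VKS can be $513\tau$-approximated in time
\[ \left(n^{\lceil d/\tau^2\rceil}+(2\lg W)^{O(d^2)}\right)|I|^{O(1)}. \]
\end{lemma}
\begin{proof}
Split an optimal solution into $S_1$, its items with $\|v_i\|_1>\tau$, and $S_2$, the rest.
Write $p(\cdot)$ for profit. We compute two solutions, of profits at least $p(S_1)/\tau$
and $p(S_2)/(512\tau)$, and return the better one.

Since $|S_1|\le d/\tau$, the set $S_1$ splits into $\tau$ parts of at most
$\lceil d/\tau^2\rceil$ items each. Trying all sets of at most this many items gives the first solution.

For the second, round every size $v$ to a value $\hat v$. Leave 0 and 1 unchanged.
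If $0<v\le1/2$, round $v$ up to a power of two. If $1/2<v<1$, round $1-v$ down to a power of two.
In all cases,
\[ v\le\hat v\le2v \qquad\textrm{and}\qquad 1-\hat v\ge(1-v)/2. \]
At most $(2\lceil\lg W\rceil+2)^d$ distinct vectors remain, so Lemma~\ref{lem:fc} with $h=d$
2-approximates the rounded instance within the time bound. Its output fits with the original sizes too.
It remains to find a subset of $S_2$ of profit at least $p(S_2)/(256\tau)$ that fits after rounding.

Sample each item of $S_2$ independently with probability $\nu:=1/(128\tau)$.
For each coordinate $j$, order $S_2$ by non-decreasing $v_{ij}$. Let $Y_{ij}$ be the total size in
coordinate $j$ of the sampled items that precede $i$.
Discard a sampled item $i$ if $Y_{ij}>(1-v_{ij})/4$ for some $j$.
The survivors fit after rounding: if $i$ is the last survivor in the order for $j$,
the others have total rounded size at most $2Y_{ij}\le(1-v_{ij})/2\le1-\hat v_{ij}$.

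$Y_{ij}$ is independent of whether $i$ is sampled. Its mean is at most $\nu(1-v_{ij})$ and its
variance is at most $\nu v_{ij}$. If $v_{ij}\ge1/8$, Markov's inequality shows that $Y_{ij}$ exceeds
the threshold with probability at most $4\nu\le32\nu v_{ij}$ (if $v_{ij}=1$, then $Y_{ij}=0$).
Otherwise the threshold is at least $1/8$ above the mean, and Chebyshev's inequality bounds this
probability by $64\nu v_{ij}$. Summing over $j$, a sampled item is discarded with probability at most
$64\nu\tau=1/2$. So the survivors have expected profit at least $p(S_2)/(256\tau)$.
\end{proof}

\subsection{Solving and Rounding the Configuration LP}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), Lemma~\ref{lem:fc} with $h=\lceil2d/(\alpha-1)\rceil$ has ratio at most
$(\alpha+1)/2<\alpha$, and we apply Theorem~\ref{thm:sharma}.
For $2\le\alpha<1026$, part (b) follows from (a). For larger $\alpha$, use Lemma~\ref{lem:ks} with
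$\tau=\lfloor\alpha/1026\rfloor$ in Theorem~\ref{thm:sharma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
On low-precision instances, $(2\lg W)^{O(d^2)}=O(n)$. So the claim about the LP follows from
Theorems~\ref{thm:lower} and~\ref{thm:upper}.

For VBP we only need the upper bound, for which we use standard set-cover rounding \cite{ck,rna}.
Take an $\alpha/(\ln d+2)$-approximate LP solution of value $z$. This ratio is at least 2.
Give item $i$ weight $\|v_i\|_\infty$. Each configuration weighs at most $d$, so all items weigh
at most $dz$. Some configuration in the support of the solution always covers a $1/z$ fraction of
the uncovered weight. After $\lceil z\ln d\rceil$ greedy choices, weight at most $z$ remains,
and Next-Fit packs it in at most $2z+1$ bins. We use at most
$(\ln d+2)z+2\le\alpha\OPT(I)+2$ bins.
\end{proof}

\section{Comparison with Prior Work}\label{sec:prior}

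\subsection{Vector Bin-Packing}

When $d$ may grow polynomially with $n$, VBP can encode graph coloring \cite{ck}.
The configuration LP then inherits the hardness of the fractional chromatic number \cite{fk}.
For large fixed $d$, Sandeep \cite{sandeep} proved that VBP is NP-hard to approximate within
$\Omega(\log d)$. That hardness comes from integrality, since the LP has a PTAS.
Neither result bounds the exponent needed for a ratio that is attainable at fixed $d$.
We know of no earlier published lower bound of this kind for the configuration LP.

\subsection{Vector Knapsack}

Two-dimensional VKS has no efficient PTAS unless $\mathrm{W}[1]=\mathrm{FPT}$ \cite{ks},
and needs time $n^{\Omega(1/\eps)}$ under ETH \cite{jll}.
The work closest to ours is that of Doron-Arad, Kulik and Manurangsi \cite{dkm}.
They show that $(1+\eps)$-approximating VKS needs time $n^{\widetilde\Omega(d/\eps)}$ for small $\eps$.
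Their 2024 preprint assumes Gap-ETH. Bringmann, Kulik and W\k{e}grzycki \cite{bkw},
who give a faster approximation scheme, report that a later version needs only ETH.
The preprint also gives an $O(\sqrt d)$-approximation in time $(d\log W)^{O(d^2)}+n^{O(1)}$,
and rules out ratio $o(\sqrt d)$ in time $f(d)|I|^{O(1)}$ under Gap-ETH.

For knapsack, these results are the two ends of the curve $d/(\alpha(\alpha-1))$.
Their reductions guarantee one good configuration, so they do not give a gap for the LP.
We obtain the whole curve, and the different curve for unrestricted sizes, for the LP as well as
for knapsack. We borrow from \cite{dkm} the rounding of both $v$ and $1-v$ in Lemma~\ref{lem:ks},
the packing of many equations into two dimensions in Lemma~\ref{lem:small},
and the pairwise encoding in Lemma~\ref{lem:large}(ii).
The sampling argument in Lemma~\ref{lem:ks} follows Chekuri, Quanrud and Torres \cite{cqt}.

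\subsection{Parameterized PCPs and Zero Knowledge}

Guruswami, Lin, Ren, Sun and Wu \cite{glrsw} and Bafna, Karthik and Minzer \cite{bkm}
proved nearly optimal ETH lower bounds for approximating constraint satisfaction problems
with few variables. We need every constraint to be quadratic over $\F_2$,
and we need a grouping of the constraints, so we prove our own version (Lemma~\ref{lem:gap}).
It follows the plan of \cite{glrsw}: embed the formula in a sparse network, as in \cite{marx},
and then run many copies of an algebraic proof system in parallel.

Our three-party sharing is of the kind used in zero-knowledge proofs built from
secure computation \cite{ikos,zkboo}. Using local assignments as items is the idea of
\cite{fglss}, and amplifying the gap with a disperser is due to Zuckerman \cite{zuckerman}.

\section{Quadratic Systems}\label{sec:quad}

In this section and the next, $N$ is the size of a formula and is sufficiently large.
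The parameters $K,\ell,\lambda,a,t$ do not depend on $N$.

\begin{definition}[Quadratic system]
A quadratic system has variables over $\F_2$, partitioned into \emph{blocks},
and a list of \emph{tests}, partitioned into \emph{groups}.
A test $T$ reads some blocks and requires $F_T(x)=0$, where $F_T$ is a tuple of polynomials of
degree at most 2 in the variables of those blocks.
The \emph{size} of $T$ is the number of variables in those blocks plus the number of polynomials.

Two tests \emph{overlap} iff they are the same test or read a common block.
Two groups overlap iff they contain overlapping tests.
An assignment \emph{fails} a group iff it fails some test in it.
\end{definition}

\begin{lemma}\label{lem:eqs}
A formula of size $N$ can be converted in polynomial time to an equisatisfiable set of $O(N)$
equations of degree at most 2 over $\F_2$, such that every equation has at most three variables
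and every variable is in at most three equations.
\end{lemma}
\begin{proof}
A clause says $y_1y_2y_3=0$, where the $y_i$ are its negated literals.
Replace it by $y=y_1y_2$ and $yy_3=0$ with a new variable $y$.
Then give each occurrence of a variable its own copy, and link the copies by a path of equalities.
\end{proof}

\subsection{Creating a Gap}

We use the strong PCP of proximity for Reed--Solomon codes of Ben-Sasson and Sudan.
The checks of their verifier are linear, and we need this property.

\begin{theorem}[\cite{bs}]\label{thm:bs}
There is an absolute constant $c$ such that for every power of two $q\ge16$,
there are a set of positions $\Pi\supseteq\F_q$ and a list of at most $q\lg^cq$ checks on words
in $\F_q^\Pi$ with the following properties:
\begin{itemize}
\item Each check is a system of homogeneous $\F_q$-linear equations on at most $\lg^cq$ positions.
\item Each polynomial of degree less than $q/8$, viewed as a word on $\F_q$,
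extends to a word that passes all checks.
\item If the restriction of a word to $\F_q$ has relative distance at least $\delta$ from every
such polynomial, then the word fails at least a $\delta/\lg^cq$ fraction of the checks.
\end{itemize}
\end{theorem}

By repeating the list, we may assume that it has at least $q$ checks.
We may also assume that no check has more equations than positions.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C_0\ge5$ such that the following holds.
Let $K,\ell\ge1$ be powers of two and let $\lambda\ge\lg^{C_0}(4K\ell)$.
A formula of size $N$ can be converted in polynomial time to a quadratic system such that:
\begin{itemize}
\item There are $M$ groups of $\ell$ tests each, where $K\le M\le\lambda K$.
\item Each group overlaps at most $\lambda$ groups.
\item Each test reads at most $\lambda$ blocks and has size at most
$w:=\lfloor\lambda N/(K\ell)\rfloor$.
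\item If the formula is satisfiable, some assignment passes all tests.
Otherwise, every assignment fails at least $M/\lambda$ groups.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1: routing.}
Spread the variables and the equations of Lemma~\ref{lem:eqs} evenly over the nodes of a hypercube
with $R=K\ell=2^r$ nodes. For each occurrence of a variable in an equation, we need a walk from the
node of the variable to the node of the equation. Each node is the source and the destination of
$O(N/R)$ walks.

We route as Valiant and Brebner do \cite{vb}. Divide the walks with a given source and destination
as evenly as possible among the $R$ choices of an intermediate node. A walk goes to its intermediate
node and then to its destination, each time setting the $r$ coordinates in order.
Suppose the division were exactly even. After $i\le r$ steps, a given node can host walks from $2^i$
sources, and it hosts a $2^{-i}$ fraction of the walks of each. So it hosts $O(N/R)$ walks.
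The second half is symmetric, with destinations in place of sources.
Uneven division adds at most $R^3$ walks to each count, which is negligible for large $N$.

Place a new copy of the variable at each step of a walk, together with an equation saying that it
equals the previous copy. Use the last copy in the original equation.
After padding, each node has $L=O((r+1)N/R)$ variables and $L$ equations.
The equations at a node involve only variables at that node and its neighbors.

\textbf{Step 2: encoding.}
Let $q:=16K$. Let $H\subseteq\F_q$ be an $\F_2$-subspace with basis $h_1,\ldots,h_\kappa$,
where $\kappa=\lg K$, and let $Z(X):=\prod_{h\in H}(X-h)$.
Name the nodes $(u,j)$ with $u\in H$ and $j\in\{0,1\}^{\lg\ell}$.
The neighbors of $(u,j)$ are the nodes $(u+h_i,j)$ and the nodes $(u,j')$ with $j'$ adjacent to $j$.
Let the variables range over $\F_q$, and add the equation $y^2=y$ for each variable $y$.

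For functions $f_j:\F_q\to\F_q^L$, let $f[X,j]$ be the tuple consisting of $f_j(X)$,
all $f_j(X+h_i)$, and all $f_{j'}(X)$ with $j'$ adjacent to $j$.
If $f_j(u)$ lists the variables at node $(u,j)$, the equations at that node read
$P_{u,j}(f[u,j])=0$, where $P_{u,j}$ is a tuple of $2L$ polynomials of degree at most 2.
Interpolate each coefficient over $u\in H$. This gives $P_{X,j}$, whose coefficients are
polynomials in $X$ of degree less than $K$.

Take $\Pi$ from Theorem~\ref{thm:bs}. For each $\pi\in\Pi$ and each $j$, create a block $(\pi,j)$
consisting of the bits of $3L$ field elements. For $u\in\F_q$, call the contents of block $(u,j)$
$f_j(u)\in\F_q^L$ and $g_j(u)\in\F_q^{2L}$. An assignment thus consists of $3L\ell$ words in $\F_q^\Pi$.
There are two kinds of groups, each with one test for each $j$:
\begin{itemize}
\item For each check of Theorem~\ref{thm:bs}, a group that applies it to all $3L\ell$ words.
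\item For each $u\in\F_q$, a group that requires, for every $j$,
\begin{equation}\label{eq:id}
P_{u,j}(f[u,j])=Z(u)g_j(u).
\end{equation}
\end{itemize}
Multiplication in $\F_q$ is $\F_2$-bilinear, so all tests have degree at most 2 in the bits.

If the formula is satisfiable, interpolate a solution by polynomials $f_j$ of degree less than $K$.
Then $P_{X,j}(f[X,j])$ has degree less than $3K$ and vanishes on $H$.
So it equals $Zg_j$ for some $g_j$ of degree less than $2K=q/8$.
Extending these polynomials to $\Pi$ passes all tests.

Conversely, let $\delta:=1/(16\lg q)$, and suppose an assignment fails fewer than $\delta q/\lg^cq$
groups. Every linear combination of its $3L\ell$ words passes each check whose group is passed.
So its restriction to $\F_q$ is within relative distance $\delta$ of a polynomial of degree less
than $2K$. Distinct such polynomials are at distance more than $7/8>3\delta$.
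Hence this polynomial is unique and depends linearly on the word.
The differences between the restrictions and their polynomials therefore form a linear space
in which every vector has at most $\delta q$ non-zero entries.
Let $D$ be the union of their supports. A random vector of this space is non-zero at each point
of $D$ with probability $1-1/q$, so $|D|\le2\delta q$.

Replace all $f_j$ and $g_j$ by the nearby polynomials. Equation \eqref{eq:id} still holds at every $u$
whose group was passed and for which $u,u+h_1,\ldots,u+h_\kappa\notin D$.
There are at least $q-(2\kappa+3)\delta q\ge7q/8>5K$ such points.
Both sides of \eqref{eq:id} have degree less than $5K$ in $u$, so it holds everywhere.
Taking $u\in H$ gives a solution to the equations of Step 1.
Thus, if the formula is unsatisfiable, every assignment fails at least $q/(16\lg^{c+1}q)$ groups.

\textbf{Step 3: reducing overlaps.}
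We use expander replacement \cite{py}. Suppose $m$ groups read blocks at position $\pi$.
Give each of them its own copy of the $\ell$ blocks $(\pi,j)$.
Connect the $m$ copies by a multigraph of degree $O(1)$ in which every set $S$ of at most $m/2$
vertices has at least $2|S|$ outgoing edges.
For each edge, add a group of $\ell$ tests saying that the two copies are equal.

A satisfiable system stays satisfiable. Given an assignment to the new system, assign to each position
the most frequent value among its copies. By expansion, the number of copies that differ from this
value is at most the number of failed equality groups. Each such copy affects only one old group.
So the resulting assignment fails no more groups of the old system than the given assignment fails
in the new one.

Each old group reads $\lg^{O(1)}q$ positions, and each copy is read by $O(1)$ groups.
Hence $q\le M\le q\lg^{O(1)}q$, and each group overlaps $\lg^{O(1)}q$ groups.
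Each test reads $\lg^{O(1)}(4K\ell)$ blocks and has size $L\lg^{O(1)}(4K\ell)$.
All the claims follow for a large enough $C_0$.
\end{proof}

\subsection{Sharing an Assignment}

Fix a quadratic system whose tests have size at most $w$. Superscripts below are taken modulo 3.
For each block $b$, create \emph{registers} $x_b^0,x_b^1,x_b^2$, each with as many bits as $b$.
They are meant to be shares that sum to the value of $b$.
For each test $T$, create registers $r_T^0,r_T^1,r_T^2$, each with one bit per polynomial of $T$.

Every monomial in the expansion of $F_T(x^0+x^1+x^2)$ involves at most two superscripts,
and any two superscripts are consecutive modulo 3. So we can write
\begin{equation}\label{eq:split}
F_T(x^0+x^1+x^2)=\sum_{i=0}^2F_T^i(x^i,x^{i+1}).
\end{equation}

\begin{definition}[Views, classes and labels]
Each test $T$ has three \emph{views} $(T,i)$, $i\in\{0,1,2\}$.
The view $(T,i)$ holds the registers $r_T^i,r_T^{i+1}$ and the registers $x_b^i,x_b^{i+1}$
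for all blocks $b$ read by $T$. Its equation is
\[ r_T^i+r_T^{i+1}=F_T^i(x^i,x^{i+1}). \]
Two views overlap iff their tests do. A \emph{class} is a set of pairwise non-overlapping views.
A \emph{label} of a class is an assignment to the registers of its views that satisfies their equations.
Labels are \emph{consistent} iff every two of them agree on their common registers.
\end{definition}

Views that do not overlap have no common register. A class of $t$ views holds at most $2tw$ bits.

\begin{lemma}\label{lem:sound}
Given consistent labels for some classes, there is an assignment that passes every test
whose three views all occur in these classes.
\end{lemma}
\begin{proof}
Set all unassigned registers to 0, and let $x:=x^0+x^1+x^2$.
Adding the equations of the three views of $T$ gives $F_T(x)=0$, by \eqref{eq:split}.
\end{proof}

Now fix a list of $k$ classes with at most $t$ views each, and let $\sigma:=2tw+\lceil\lg k\rceil$.
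A label of a class is specified by freely choosing $x_b^i,x_b^{i+1}$ and $r_T^i$ in each of its views
$(T,i)$. So the class has $2^\phi$ labels for some $\phi\le2tw$.
For each of these labels, create $2^{\sigma-\phi}$ \emph{items} that belong to this class and carry
this label. In total there are $n=k2^\sigma$ items. They can be listed without knowing whether the
system is satisfiable.

\begin{lemma}\label{lem:tile}
If some assignment passes all tests, then the items can be partitioned into $2^\sigma$ sets,
each of which has one item from every class and has consistent labels.
\end{lemma}
\begin{proof}
Let $x$ be the assignment. Call the bits of the registers $x_b^0,x_b^1$ and $r_T^0$ \emph{coins}.
Given values for the coins, fill in the other registers by
\[ x^2:=x+x^0+x^1,\qquad r_T^1:=r_T^0+F_T^0(x^0,x^1),\qquad r_T^2:=r_T^1+F_T^1(x^1,x^2). \]
The equations of $(T,0)$ and $(T,1)$ hold by definition. The equation of $(T,2)$ holds by
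\eqref{eq:split}, since $F_T(x)=0$. So we get consistent labels for all classes.

Consider a class with $2^\phi$ labels. Its label depends only on the coins of its tests and of their
blocks, and there are exactly $\phi$ such coins. These coins can be recovered from the label and $x$:
two shares of a block determine the third, and then $r_T^i$ determines $r_T^0$.
Hence the map from the values of these $\phi$ coins to labels is a bijection.

Assign to every coin a vector in $\F_2^\sigma$ so that the coins of each class get linearly
independent vectors. This can be done one coin at a time, because $k$ subspaces of dimension less
than $2tw$ cannot cover $\F_2^\sigma$. For a seed $z\in\F_2^\sigma$, set each coin to the inner product
of its vector with $z$. As $z$ ranges over all seeds, each class receives each of its labels exactly
$2^{\sigma-\phi}$ times. Forming one set for each seed therefore uses every item exactly once.
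\end{proof}

\section{Lower Bounds for the Configuration LP}\label{sec:lower}

We now give sizes to the items. The sets of Lemma~\ref{lem:tile} must fit,
while any large configuration must contain enough consistent labels to apply Lemma~\ref{lem:sound}.
Sizes that we do not specify are 0.

\subsection{Ratios Close to 1}

\begin{lemma}\label{lem:small}
Consider a quadratic system with $M$ groups of $\ell$ tests of size at most $w$,
in which each group overlaps at most $\Delta$ groups.
Let each view be a class by itself, so that $k=3\ell M$ and $t=1$.
The items can be given sizes in at most $2\Delta M$ dimensions, with $\lg W=O(\ell^2(w+\lg\ell))$,
so that:
\begin{itemize}
\item One item from each class, with consistent labels, forms a configuration.
\item If every assignment fails at least $\gamma\ge0$ groups, then every configuration
has at most $k-\gamma$ items.
\end{itemize}
\end{lemma}
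\begin{proof}
We use two dimensions for each pair $\{G,G'\}$ of overlapping groups, including the pairs with $G=G'$.
Let $V$ be the set of views of the tests in $G\cup G'$, and let $g:=|V|\in\{3\ell,6\ell\}$.
To each item of a view in $V$, attach an integer vector with the following $g^2$ entries:
\begin{itemize}
\item For each $A\in V$, the entry is $g-1$ if the item belongs to $A$, and $-1$ otherwise.
\item For each ordered pair $(A,B)$ of distinct views in $V$, the entry is $y$ if the item belongs
to $A$, $-y$ if it belongs to $B$, and 0 otherwise. Here $y<2^{2w}$ is the integer formed by the
item's values in the registers common to $A$ and $B$.
\end{itemize}
The vectors of $g$ items sum to zero iff there is one item from each view and their labels are consistent.

Read the vector as the digits of an integer $h$, in a base larger than $g$ times the largest absolute
value of any entry. The integers of $g$ items then sum to zero iff their vectors do.
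Choose an integer $U$, common to all pairs of groups, that exceeds $g(g+1)|h|$ for all items.
Give the item the sizes $1/g+h/U$ and $1/g-h/U$ in the two dimensions. Both exceed $1/(g+1)$.
So at most $g$ items of $V$ fit in these dimensions, and exactly $g$ items fit iff their integers sum
to zero. This proves the first claim. We can take $W=6\ell U$, which satisfies the stated bound.

A configuration has at most $3\ell$ items from each group. Call a group \emph{full} iff it contributes
exactly $3\ell$. A full group has one item for each view. The labels of all full groups are consistent,
because overlapping groups are compared and other groups have no common register.
By Lemma~\ref{lem:sound}, some assignment passes all full groups. So at least $\gamma$ groups are not full.
\end{proof}

\subsection{Large Ratios}

Take the system of Lemma~\ref{lem:gap} with $\ell=1$. It has $M$ tests and $3M$ views,
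and each view overlaps at most $3\lambda$ views.

\begin{lemma}\label{lem:disperser}
Let $a\ge2$ be an integer and $t:=\lceil6\lambda\ln(100a)\rceil$. Suppose $M\ge6\lambda^2t$.
Then there is a list of $k=aM$ classes of $t$ views each such that:
\begin{itemize}
\item Any $M$ of the classes together omit fewer than $M/\lambda$ views.
\item At most $3\lambda t^2a^2M$ ordered pairs of different classes in the list have a common register.
\end{itemize}
\end{lemma}
\begin{proof}
Build the classes independently. For each class, pick $t$ views in turn, each uniformly among the
views that overlap no earlier pick. At most $3\lambda t\le M/(2\lambda)$ views are ever excluded.

Fix a set $X$ of at least $M/\lambda$ views. Given the earlier picks, each pick lies in $X$ with
probability at least $1/(6\lambda)$. So a class avoids $X$ with probability at most $1/(100a)$.
The first property therefore fails with probability at most
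\[ \binom{aM}{M}2^{3M}(100a)^{-M}\le\left(\frac{8e}{100}\right)^M<\frac14. \]
At most $3\lambda t$ views have a register in common with a given class, and every pick is uniform
over at least $2M$ views. So two classes have a common register with probability at most
$3\lambda t^2/(2M)$. By Markov's inequality, the second property fails with probability at most $1/2$.
\end{proof}

Since $M$ and $k$ are bounded independently of $N$, we can find these classes by exhaustive search.
We now give two ways of enforcing consistency. The first uses long numbers to compare one class
with all the others in a single dimension. The second uses short numbers and compares the classes
in pairs. This is the source of the two exponents in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:large}
The items of the classes in Lemma~\ref{lem:disperser} can be given sizes so that a set of items fits
iff it has at most one item from each class and has consistent labels. This can be done
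\begin{itemize}
\item[(i)] in at most $4\lambda taM$ dimensions, with $\lg W\le2^w\lg(2k)$, or
\item[(ii)] in at most $4\lambda(ta)^2M$ dimensions, with $W=2^{2tw}$.
\end{itemize}
If the formula is unsatisfiable, then every configuration has fewer than $M$ items.
\end{lemma}
\begin{proof}
In both constructions, each class has a dimension in which its items have size 1.
So a configuration has at most one item from each class.

(i) Add a dimension for each class $A$ and each register that $A$ holds.
Read the value of the register as a number $y\in\{1,\ldots,2^w\}$.
An item of $A$ gets size $1-k(2k)^{-y}$. An item of any other class that holds this register gets
size $(2k)^{-y}$. At most $k$ items from different classes with the same $y$ fit in this dimension.
If two items of different classes have values $y'<y$, then they do not fit in the dimension of
the class with value $y$, since $(2k)^{-y'}>k(2k)^{-y}$.
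A view holds at most $2\lambda+2$ registers, so we use at most
$k(1+t(2\lambda+2))\le4\lambda taM$ dimensions.

(ii) Add a dimension for each ordered pair $(A,B)$ of different classes with a common register.
Read the common registers as a number $y\in\{0,\ldots,W-1\}$.
An item of $A$ gets size $y/W$, and an item of $B$ gets size $1-y/W$.
An item of $A$ and an item of $B$ fit in both dimensions $(A,B)$ and $(B,A)$ iff their numbers are equal.
We use at most $aM+3\lambda t^2a^2M$ dimensions.

Finally, a configuration of $M$ items would give consistent labels for $M$ classes.
By Lemmas~\ref{lem:sound} and~\ref{lem:disperser}, some assignment would then fail fewer than $M/\lambda$
tests. By Lemma~\ref{lem:gap}, the formula would be satisfiable.
\end{proof}

\subsection{Choosing the Parameters}

By Lemma~\ref{lem:tile}, each construction above reduces satisfiability to a tiling problem.
In our applications, $k$ is bounded and $w$ grows linearly with $N$, so $n=\Theta(2^{2tw})$ is exponential
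in $N$. Every size has $O(n)$ bits, and the instance can be written down in time $O(n^3)$.
In Lemmas~\ref{lem:small} and~\ref{lem:large}(ii), $\lg W=O(\lg n)$,
so these instances are low-precision for large $N$.
An instance with fewer than $d$ dimensions is padded with zeros.

\begin{lemma}\label{lem:eth}
Assume ETH. Suppose one of these reductions produces $(k,s)$-tiling instances with $k/s>\alpha$
and $2tw\le N/E$, where $E$ does not depend on $N$.
If an $\alpha$-estimator handles these instances in time $O(|I|^\theta)$ with $\theta\ge1$,
then $\theta\ge\xi E/3$.
\end{lemma}
\begin{proof}
In the yes case, $\OPT(I)=n/k$, so the estimate is less than $n/s$ for large $N$.
In the no case, adding the constraints of the LP gives $s\cdot\lin(I)\ge n$,
so the estimate is at least $n/s$.
We can therefore decide satisfiability in time $O(n^{3\theta})=O(2^{3\theta N/E})$.
\end{proof}

\textbf{Theorem~\ref{thm:lower}.} {\itshape\thmLower}

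\begin{proof}
Write $\eps:=\alpha-1$.

\textbf{Part (c).} Since $\theta\ge1$, we may assume $\eps\le1/3$. Let $\ell:=\lfloor1/(3\eps)\rfloor$.
Divide the equations of Lemma~\ref{lem:eqs} evenly among $\ell$ tests.
Let each variable be a block, and let all tests form one group. The tests have size at most
$w=\Theta(N/\ell)$. Lemma~\ref{lem:small} with $M=\Delta=1$ gives a two-dimensional
$(3\ell,3\ell-1)$-tiling instance. Since $3\ell/(3\ell-1)>1+\eps$, Lemma~\ref{lem:eth} gives
$\theta=\Omega(\ell)=\Omega(1/\eps)$, with an absolute constant.

For the other parts, let $\lambda:=\lceil\Lambda^{C_0}\rceil$. Then $\lambda\ge243$, and
Lemma~\ref{lem:gap} applies whenever $K\ell\le d\alpha/\eps$.
It suffices to prove (a) and (b) with $\lambda^{O(1)}$ in place of $\Lambda^C$.

\textbf{Parts (a) and (b) for $\alpha\ge2$.}
Let $i:=1$ for (a) and $i:=2$ for (b). Since $\alpha-1\ge\alpha/2$, we need to show
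$\theta\ge d/(\alpha^i\lambda^{O(1)})$. This is trivial if $d/\alpha^i<\lambda^{12}$.
Otherwise, let $K$ be the largest power of two that is at most $d/(\lambda^7\alpha^i)$.
Let $\ell:=1$ and $a:=\lceil\alpha\rceil\le d$.
The number $t$ in Lemma~\ref{lem:disperser} is at most $\lambda^2$, because $\ln(100d)\le2\Lambda$.
Also $M\ge K\ge\lambda^5/2\ge6\lambda^2t$, so that lemma applies.

Use Lemma~\ref{lem:large}(i) for (a) and Lemma~\ref{lem:large}(ii) for (b).
We get an $(aM,M-1)$-tiling instance whose number of dimensions is at most
\[ 4\lambda(ta)^iM\le16\lambda^6\alpha^iK\le d. \]
Since $2tw\le2\lambda^3N/K$, Lemma~\ref{lem:eth} gives
\[ \theta\ge\frac{\xi K}{6\lambda^3}\ge\frac{\xi d}{12\lambda^{10}\alpha^i}. \]

\textbf{Parts (a) and (b) for $\alpha<2$.}
It suffices to show $\theta\ge d/(\eps\lambda^{O(1)})$ using low-precision instances.
If $\eps>1/(3\lambda)$, this follows from part (b) for ratio 2, because an $\alpha$-estimator is a
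2-estimator. If $d<2\lambda^2$, it follows from part (c).

Otherwise, let $K$ and $\ell$ be the largest powers of two with $K\le d/(2\lambda^2)$ and
$\ell\le1/(3\lambda\eps)$. Apply Lemma~\ref{lem:small} to the system of Lemma~\ref{lem:gap}.
We get a $(k,s)$-tiling instance in at most $2\lambda M\le2\lambda^2K\le d$ dimensions,
with $k=3\ell M$ and $s=\lfloor k-M/\lambda\rfloor$. Hence
\[ \frac ks\ge\frac{1}{1-1/(3\lambda\ell)}>1+\eps. \]
Since $t=1$ and $2w\le2\lambda N/(K\ell)$, Lemma~\ref{lem:eth} gives
\[ \theta\ge\frac{\xi K\ell}{6\lambda}\ge\frac{\xi d}{144\lambda^4\eps}. \qedhere \]
\end{proof}

\section{Future Work}\label{sec:future}

Our upper and lower bounds on the exponent differ by a power of $\Lambda$, which we have not tried
to minimize. For $d=2$ they agree up to a constant factor.
It would be interesting to know whether ratio 2 requires time $n^{\Omega(d)}$.

Our comparison between the LP and knapsack is also only accurate up to this factor.
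We do not rule out an algorithm for the LP whose ratio is smaller, by a constant factor,
than that of every knapsack algorithm with the same exponent.

Section~\ref{sec:quad} does not use vectors. It produces items and a consistency relation,
and it could be applied to any bin-packing variant that can express this relation.
Geometric bin-packing in three or more dimensions is a natural next case.

\end{document}
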